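# Stability of AdamW in Every Dimension: Stable Equilibria and Non-Convergence on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Chen and Liu identified the equilibria of AdamW with the stationary points of an implicit objective and determined which are stable in one dimension. Their convex counterexample to convergence needs $\beta_1>\beta_2$. We prove that AdamW also fails in the usual regime $\beta_1\le\beta_2$, on strongly convex quadratics with exact gradients. For all momentum rates in this regime and every positive weight decay, we construct one quadratic and an open set of starting points from which bias-corrected AdamW does not converge, for every sufficiently small step size. We also prove local results in every dimension. Hurwitz stable equilibria are strict local minima of the implicit objective, the converse holds in a cube whose size we determine exactly, and all equilibria of convex objectives are stable when $\beta_1\le\beta_2$. The failure we construct is therefore invisible to linearization.

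## 1 Introduction

AdamW [2] updates its parameters coordinatewise. With $g_k=\nabla f(x_{k-1})$ and $m_0=v_0=0$,

$$
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
x_k=x_{k-1}-\eta\left(\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+e}+\lambda x_{k-1}\right).
\end{gathered}\tag{1}
$$

Su, Chen and Liu [1] study this recursion with $\beta_1=1-a\eta$ and $\beta_2=1-b\eta$, where the rates $a,b$ stay fixed as $\eta\to0$. They obtain an exact stability criterion in one dimension, and a sufficient condition in higher dimensions that depends on finding an auxiliary matrix. Their unstable examples are convex when $\beta_1>\beta_2$ and non-convex when $\beta_1<\beta_2$. For $\beta_1=\beta_2$ they find no obstruction. This leaves open whether AdamW with $\beta_1\le\beta_2$ converges even on least-squares problems.

**Our contributions.** We show that it need not (Section 4). We also extend the link between stable equilibria and local minima to every dimension, with a sharp threshold (Section 3).

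**Local stability in every dimension.** A Hurwitz stable equilibrium is always a nondegenerate local minimum of the implicit objective. Conversely, such a minimum $x_*$ is stable if

$$
\|\lambda x_*\|_\infty\le\rho:=\frac{a+\lambda}{b+\lambda}\,\min\Big\{\frac ab,\frac ba\Big\}.\tag{2}
$$

No larger threshold works (Theorem 3.1).

**Non-convergence on strongly convex quadratics.** For every $a\ge b$ and all $\lambda,e>0$, there is a strongly convex quadratic on which (1) oscillates forever from an open set of starting points (Theorem 4.1). The amplitude stays bounded below as $\eta\to0$, although the unique equilibrium is asymptotically stable.

The mechanism is excitability. A small abrupt change in one gradient coordinate can inflate its second moment, so that its normalized update no longer balances the weight decay. The resulting spike is much larger than its trigger. We build a quadratic in which such a spike circulates around a ring of coordinates.

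## 2 Background

Throughout, $a,b,\lambda,e>0$. The AdamW ODE of [1] is

$$
\dot x=-\frac{m}{\sqrt v+e}-\lambda x,\qquad \dot m=a(\nabla f(x)-m),\qquad \dot v=b(\nabla f(x)^2-v).\tag{3}
$$

By [1, Theorem 3.1], its equilibria are the states $(x_*,\nabla f(x_*),\nabla f(x_*)^2)$ for which $\|\lambda x_*\|_\infty<1$ and $x_*$ is a stationary point of the *implicit objective*

$$
F(x)=f(x)-\frac e\lambda\sum_i\big(|\lambda x_i|+\log(1-|\lambda x_i|)\big).
$$

**Stability.** For $f\in C^2$, the vector field (3) is differentiable at each equilibrium. This includes coordinates with $m_i=v_i=0$, because $|m_i|\sqrt{v_i}=o(|m_i|+v_i)$. An equilibrium is *Hurwitz stable* if all eigenvalues of the Jacobian $J$ have negative real part. It is then asymptotically stable, by the usual quadratic Lyapunov function [16].

**Approximate trajectories.** For a continuous signal $g$, define the bias-corrected average and the normalized update, as in [3, 6], by

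$$
\mathcal A_c[g](t)=\frac{\int_0^t\exp(cs)g(s)\,ds}{\int_0^t\exp(cs)\,ds},\qquad
\mathcal U[g]=\frac{\mathcal A_a[g]}{\sqrt{\mathcal A_b[g^2]}+e},
$$

with $\mathcal A_c[g](0)=g(0)$. An *$\epsilon$-trajectory* is a locally Lipschitz curve satisfying

$$
\|\dot x+\lambda x+\mathcal U[\nabla f(x)]\|_\infty\le\epsilon\quad\text{for almost every }t\ge0.
$$

**Notation.** Operations on vectors are coordinatewise. The letter $e$ always denotes the stabilizer, and exponentials are written $\exp$. The identity matrix is $\mathrm{Id}$.

## 3 Multi-Dimensional Stability Conditions

**Theorem 3.1.** *Let $f\in C^2(\mathbb R^d)$, and let $x_*$ be the position of an equilibrium of (3).*

1. *If $\nabla^2F(x_*)$ has a negative eigenvalue, then $J$ has a positive real eigenvalue. Hurwitz stability implies $\nabla^2F(x_*)\succ0$.*
2. *If $\|\lambda x_*\|_\infty\le\rho$, the equilibrium is Hurwitz stable if and only if $\nabla^2F(x_*)\succ0$.*
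3. *Every point with $\rho<\|\lambda x_*\|_\infty<1$ is, for some quadratic $f$, an equilibrium position at which $\nabla^2F\succ0$ and $J$ has an eigenvalue with positive real part.*
4. *If $a\ge b$ and $\nabla^2f(x_*)\succeq0$, the equilibrium is Hurwitz stable.*

The proof is in Appendix A.1. Part 1 extends [1, Corollary 4.2] from one dimension to all dimensions. When $a=b$ we have $\rho=1$, so part 2 decides the Hurwitz stability of every equilibrium. Part 3 comes from the one-dimensional criterion of [1]. Together, parts 2 and 3 show that coupling between coordinates does not shrink the region in which all nondegenerate minima are stable.

## 4 Non-Convergence of AdamW on Strongly Convex Quadratics

By Theorem 3.1(4), a convex counterexample with $a\ge b$ cannot come from an unstable equilibrium. One exists nevertheless.

**Theorem 4.1.** *Let $a\ge b>0$, $\lambda,e>0$ and $0<r\le1/300$. There are a dimension $d$, a matrix $H\succ0$ and a point $x^\circ$ with $\|\lambda x^\circ\|_\infty=r$ such that*

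$$
f(x)=\tfrac12(x-x^\circ)^\top H(x-x^\circ)
$$

*has the following properties.*

1. *The ODE (3) has exactly one equilibrium, and it is asymptotically stable.*
2. *There are $\eta_0,c>0$ and a nonempty open set $\mathcal X\subset\{\|\lambda x\|_\infty<2r\}$ such that, for all $x_0\in\mathcal X$ and $0<\eta\le\eta_0$, the iterates (1) with $\beta_1=1-a\eta$ and $\beta_2=1-b\eta$ are bounded and satisfy*
$$
\limsup_{k\to\infty}\|x_k-p\|\ge c\qquad\text{for every }p\in\mathbb R^d.
$$
3. *From a nonempty open set of initial states, the solutions of (3) are bounded and $x(t)$ does not converge.*

The minimizer can be arbitrarily close to the origin, but it cannot equal the origin. If $x^\circ=0$, the standard Adam energy [6],

$$
V=f+\sum_i\frac{m_i^2}{2a(\sqrt{v_i}+e)},
$$

satisfies $\dot V\le-\min\{2\lambda,3a/2\}V$ along solutions of (3) with $v>0$.

For the rest of the paper, except Appendix A.1, assume $a\ge b$ and put $\Lambda=\sqrt{a/b}$. Multiplying $f$ and $e$ by the same constant leaves the positions unchanged. It therefore suffices to prove the theorem for one sufficiently small $e$. Constants in Sections 4.1 and 4.2 depend only on $a,b,r$.

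### 4.1 An excitable coordinate

A *cell* driven by a continuous scalar signal $g$ is a solution of

$$
\dot m=a(g-m),\qquad \dot v=b(g^2-v),\qquad v(0)>0,\quad m(0)^2\le\Lambda^2v(0).
$$

Write

$$
h=\sqrt v,\qquad \hbar=h+e,\qquad u=m/\hbar,\qquad q=r-u,\qquad I=g-q.
$$

We regard $q$ as the output and $I$ as the input. The cell is *locked* when $|q|\le16r\hbar$ and $h\le2r$.

**Lemma 4.2 (recovery).** *Let $e\le r$. If a cell is locked at $t_1$ and $|I|\le8r\hbar$ on $[t_1,t_2]$, then throughout that interval it is locked and*

$$
h(t)\le\max\{h(t_1),e\},\qquad h(t)\le e+2r\exp(-b(t-t_1)/4).
$$

After recovery, an input of order $e$ can produce an output of order $r$.

**Lemma 4.3 (trigger).** *There is a constant $\Gamma\ge8$ such that the following holds for small $e$, with $\xi=r/(2\Gamma)$ and $C_0=4\Lambda\Gamma+1$. Suppose a cell is locked at time $\tau$, with $h(\tau)\le2e$, and*

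$$
-2re\le I\le C_0e\ \text{ on }[\tau,\tau+2e],\qquad I\ge\Gamma re/4\ \text{ on }[\tau+e,\tau+2e].
$$

*Then there are times $\tau\le s\le s'\le\tau+2e$, with $s'\le s+e$, such that*

$$
|q|\le\xi\ \text{ on }[\tau,s],\qquad q\ge0\ \text{ on }[s,s'],\qquad u(s')=r/4,\quad h(s')\le2r.
$$

**Lemma 4.4 (spike).** *There are constants $t_0,T_1,h_0>0$ such that the following holds for small $e$. If $u(s')=r/4$, $h(s')\le2r$, and $|I|\le C_0e$ from time $s'$ on, then $q\ge r/2$ on $[s',s'+t_0]$. Moreover, at some time in $[s',s'+T_1]$ the cell is locked with $h\ge h_0$.*

The bound $h\ge h_0$ makes a cell insensitive for a while after a spike. This lets a pulse travel in one direction although the coupling is symmetric.

### 4.2 A circulating pulse

Take $N$ cells indexed modulo $N$, with initial data

$$
(h_i,u_i)(0)=\begin{cases}(e,r/4),&i=0,\\ (e,r),&1\le i\le N-2,\\ (\xi,r),&i=N-1.\end{cases}
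$$

For negative times set all outputs to zero, except that $q_0$ rises linearly from $0$ to $3r/4$ on $[-e,0]$. A signal $g:[0,\infty)\to\mathbb R^N$ now determines $q$. For a delay $T$, define

$$
\mathcal R[g]_i(t)=q_i(t)+\theta\big(q_{i-1}(t-T)+q_{i+1}(t-T)\big),\qquad\theta=\Gamma e.\tag{4}
$$

**Proposition 4.5.** *There is a constant $T\ge2$ such that, for every small $e$, some $N$ has the following property. If $g$ is continuous and $\|g(t)-\mathcal R[g](t)\|_\infty\le re$ for all $t\ge0$, then*

$$
\limsup_{t\to\infty}g_0(t)-\liminf_{t\to\infty}g_0(t)\ge r/2.
$$

### 4.3 Realizing the ring by a quadratic

Coordinates whose gradients are much smaller than $e$ behave as damped linear oscillators. Enough of them reproduce the feedback (4), including its delay.

**Lemma 4.6 (oscillators).** *For small $e$, and $T,N$ as above, there are a positive definite quadratic form $f_0(y,z)$, with $y\in\mathbb R^N$, and numbers $t_1,\epsilon_1>0$ with the following property. Let $t\ge t_1$. Suppose that, on $[0,t]$, the signal $g$ is continuous with $\|g\|_\infty\le4\Lambda$, and*

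$$
\dot y=r-\mathcal U[g]-\lambda y,\qquad \dot z=-\mathcal U[\nabla_zf_0(y,z)]-\lambda z,\qquad (y,z)(0)=0\tag{5}
$$

*hold up to errors of at most $\epsilon_1$ in each coordinate. Then*

$$
\|\nabla_yf_0(y(t),z(t))-\mathcal R[g](t)\|_\infty\le re/4.
$$

Further coordinates launch the pulse from the initialization $m_0=v_0=0$. This gives a statement that tolerates persistent errors.

**Proposition 4.7.** *For small $e$, there are a quadratic $f$ of the form in Theorem 4.1, a point $\bar x_0$ with $\|\lambda\bar x_0\|_\infty=r$, and $\epsilon,c>0$ with the following property. Every $\epsilon$-trajectory with $\|x(0)-\bar x_0\|_\infty\le\epsilon$ satisfies $\limsup_{t\to\infty}\|x(t)-p\|\ge c$ for every $p$.*

For small $\eta$, the interpolated iterates (1) are $\epsilon$-trajectories on the whole half-line. Theorem 4.1 follows from this in Appendix A.6.

## 5 Related Works

**Non-convergence of Adam.** The counterexamples of Reddi et al. [9], and those of Heilman and Mohanty [10] for AdamW, use losses that change over time. Cycles and spikes on fixed quadratics are studied in [7, 8, 11, 12], where they arise from the finite step size. Theorem 4.1 uses a single objective for all small step sizes and for the limiting ODE.

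**Adam with decoupled weight decay.** For $e=0$ and $\beta_1\le\beta_2$, Xie and Li [5] show that if AdamW converges, its limit is a KKT point of an $\ell_\infty$-constrained problem. The closest work to ours is [1], from which we take the ODE, the implicit objective and the one-dimensional stability calculation. Wang and Ning [3] give a non-convergent trajectory for a strictly convex objective. Their example has a Hessian of nullity two and relies on a state-dependent gradient variance. Ours has a constant positive definite Hessian and exact gradients.

**Compatibility with convergence results.** Wang and Ning [3, 4] prove convergence and stability results when the second-moment field is strictly positive and the weight decay is below a threshold that depends on the objective. We fix the weight decay first and then choose the objective, so there is no conflict. The convergence theorem of [1] concerns a modified update, AdamMe.

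**Origins of the techniques.** A pulse circulating on a ring of excitable units is a classical mechanism, going back at least to Wiener and Rosenblueth [13]; see [14] for symmetrically coupled networks. Producing friction from many oscillators is the idea of Ford, Kac and Mazur [15]. Parts 2 and 4 of Theorem 3.1 use the positive-real argument of control theory [16].

## 6 Conclusions

With $\beta_1\le\beta_2$, every equilibrium of the AdamW ODE on a smooth convex objective is locally stable. Global convergence still fails on strongly convex quadratics, including when $\beta_1=\beta_2$. A convergence theorem for AdamW therefore needs hypotheses beyond strong convexity, exact gradients and small steps at fixed rates $a,b$.

**Limitations.** The quadratic depends on $a,b,\lambda,e$, and we give no useful bound on its dimension or condition number. The discrete result uses the scaling of [1], so it does not cover $\eta\to0$ with $\beta_1,\beta_2$ fixed. We do not prove that the oscillation is periodic, or that it occurs in practical training. Outside the cube (2), Theorem 3.1 does not decide stability for every Hessian.

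## A Deferred Proofs

### A.1 Stability conditions

**Proof of Theorem 3.1.** Put $H=\nabla^2f(x_*)$, $r_i=|\lambda x_{*,i}|$ and $\hbar_i=|\partial_if(x_*)|+e=e/(1-r_i)$. Define

$$
\begin{gathered}
p(s)=(s+a)(s+b)(s+\lambda)=s^3+\sigma_1s^2+\sigma_2s+\sigma_3,\\
D(s)=\operatorname{diag}\frac{a(s+b)-r_ib(s+a)}{\hbar_i}.
\end{gathered}
$$

Eliminating the two moment blocks of $J$ gives

$$
\det(s\,\mathrm{Id}-J)=\det\big(p(s)\mathrm{Id}+D(s)H\big).
$$

With $W=D/p$, we have $W(0)\succ0$ and $\nabla^2F(x_*)=H+W(0)^{-1}$. In particular, $J$ is singular exactly when $\nabla^2F(x_*)$ is.

*Part 1.* For real $s\ge0$, let $S(s)=H+HW(s)H$. The matrix

$$
\begin{pmatrix}H&H\\H&-W(0)^{-1}\end{pmatrix}
$$

is congruent both to $\operatorname{diag}(S(0),-W(0)^{-1})$ and to $\operatorname{diag}(H,-\nabla^2F(x_*))$. If $\nabla^2F(x_*)$ has a negative eigenvalue, then $S(0)$ has more positive eigenvalues than $H$.

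The symmetric matrix $S(s)$ vanishes on $\ker H$ and tends to $H$ as $s\to\infty$. Hence, for some $s>0$, it annihilates a nonzero vector $\xi$ in the range of $H$. Then $(\mathrm{Id}+HW(s))H\xi=0$ with $H\xi\ne0$, so $s$ is an eigenvalue of $J$. Together with the singular case, this proves part 1.

*Part 2.* Suppose $\nabla^2F(x_*)\succ0$ and all $r_i\le\rho$. Then $a-r_ib>0$. Set

$$
c_i=\frac{ab(1-r_i)}{a-r_ib},\qquad k_i=\frac{\hbar_i}{a-r_ib},\qquad Z_i(s)=\frac1{W_{ii}(s)}=\frac{k_ip(s)}{s+c_i}.
$$

Rearranging gives

$$
c_i\le\sigma_1\iff r_i\le\frac{a(a+\lambda)}{b(b+\lambda)},\qquad
c_i\ge\frac{\sigma_3}{\sigma_2}\iff r_i\le\frac{b(a+\lambda)}{a(b+\lambda)}.
$$

Both conditions hold. Therefore both coefficients in parentheses in

$$
\frac{Z_i(s)-Z_i(0)}{k_is}=s+(\sigma_1-c_i)\frac{s}{s+c_i}+\Big(\sigma_2-\frac{\sigma_3}{c_i}\Big)\frac1{s+c_i}
$$

are nonnegative. They do not both vanish, since $\sigma_1\sigma_2>\sigma_3$. The expression thus has positive real part whenever $\Re s\ge0$ and $s\ne0$.

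If such an $s$ were an eigenvalue of $J$, some $\xi\ne0$ would satisfy $(H+W(s)^{-1})\xi=0$. This would give

$$
\frac{\xi^*\nabla^2F(x_*)\xi}{s}+\sum_i|\xi_i|^2\frac{Z_i(s)-Z_i(0)}s=0,
$$

whose left side has positive real part. Zero is not an eigenvalue either, so the equilibrium is Hurwitz stable. The converse is part 1.

*Part 3.* Take $H$ diagonal, and choose the linear term of $f$ so that $x_*$ is an equilibrium position. Pick $i$ with $r_i>\rho$, and make the other diagonal entries positive. Coordinate $i$ contributes the cubic $s^3+\sigma_1s^2+\alpha_1s+\alpha_0$, where

$$
\alpha_1=\sigma_2+\frac{(a-r_ib)H_{ii}}{\hbar_i},\qquad
\alpha_0=\sigma_3+\frac{ab(1-r_i)H_{ii}}{\hbar_i}.
$$

Here $\alpha_0>0$ is equivalent to $\nabla^2F(x_*)\succ0$.

If $r_i>\frac{a(a+\lambda)}{b(b+\lambda)}$, then $\sigma_1\alpha_1<\alpha_0$ and $\alpha_0>0$ for large $H_{ii}$. If $r_i>\frac{b(a+\lambda)}{a(b+\lambda)}$, then $\alpha_1<0$ when $\alpha_0$ is small and positive. In both cases the Routh–Hurwitz criterion gives a root with positive real part.

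*Part 4.* Let $G_i(s)=\frac a{s+a}-\frac{r_ib}{s+b}$. On the imaginary axis, at frequency $\omega$, its real part is

$$
\frac{a^2}{a^2+\omega^2}-\frac{r_ib^2}{b^2+\omega^2}>0.
$$

By the minimum principle, $\Re G_i>0$ on the closed right half-plane. An eigenvalue $s$ there would give $\xi\ne0$ with

$$
(s+\lambda)\xi+\operatorname{diag}(G_i(s)/\hbar_i)H\xi=0.
$$

Multiply by $(H\xi)^*$ and take real parts. This forces $H\xi=0$, and then $\xi=0$, a contradiction. ∎

### A.2 Estimates for one coordinate

We first record three properties of $\mathcal U$.

- **(U1)** $|\mathcal U[g]|\le\Lambda$. The averaging density of $\mathcal A_a$ is at most $a/b$ times that of $\mathcal A_b$, so Jensen's inequality applies.
- **(U2)** $|\mathcal U[g](t)-\mathcal U[g'](t)|\le\frac{1+\Lambda}{e}\sup_{[0,t]}|g-g'|$. The numerator and denominator each change by at most this supremum, the latter by Minkowski's inequality. Now use (U1).
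- **(U3)** For a cell with fixed initial data, $u(t)-\mathcal U[g](t)\to0$ uniformly over signals with a given bound. Indeed, the moments differ by $O(\exp(-bt))$, and $m/(\sqrt v+e)$ is uniformly continuous on bounded sets.

The moment equations imply

$$
\tfrac{d}{dt}(m^2-\Lambda^2v)\le-b(m^2-\Lambda^2v).\tag{6}
$$

Thus a cell satisfies $|m|\le\Lambda h$ and $|q|\le2\Lambda$, and (U2) also holds for $g\mapsto q$. Also $\dot h\ge-bh/2$. With $w=g/\hbar$,

$$
\dot u=aw-\frac b2\,\frac mh\,w^2-\Big(a-\frac{bh}{2\hbar}\Big)u.
$$

Since $b\Lambda\le a$, this gives

$$
|\dot u-aw|\le a|u|+\tfrac a2w^2,\tag{7}
$$

$$
\dot q\ge\tfrac{br}8w^2-aw\qquad\text{whenever }u\ge r/4.\tag{8}
$$

**Proof of Lemma 4.2.** As long as $|q|\le16r\hbar$, we have $|g|\le24r\hbar\le\hbar/2$. Hence $\dot v\le\frac b2(e^2-v)$, which gives both bounds on $h$. It also gives $\hbar\le3r$, so $|q|\le48r^2\le r$ and $|u|\le2r$.

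At a boundary point $q=\pm16r\hbar$, we have $8r\le\pm w\le24r$. By (7),

$$
\pm\dot u\ge8ar-2ar-288ar^2\ge5ar.
$$

Therefore $\frac d{dt}(\pm q-16r\hbar)\le-5ar+8brh<0$, and the cell cannot leave the locked region. ∎

**Proof of Lemma 4.3.** At time $\tau$ we have $\hbar\le3e$, $|q|\le e$ and $m\le6re$. Consider the part of $[\tau,\tau+2e]$ before $u$ first reaches $r/4$. There $m>0$ and $g\le2r$, so

$$
m\le(6+4a)re,\qquad \hbar=m/u\le(24+16a)e.
$$

By (8), $\dot q\ge-C_1$ with $C_1=2a^2/(br)$. Thus $q\ge-(1+2C_1)e$. By (8) and the bound on $\hbar$, there are also constants $L,c_1>0$, independent of $\Gamma$, such that

$$
g\ge Le\quad\Longrightarrow\quad\dot q\ge c_1g^2/e^2.\tag{9}
$$

Choose $\Gamma$ with $\Gamma r/8\ge\max\{1+2C_1,\ L,\ 2/c_1\}$. After time $\tau+e$, the quantity $Y=q+\Gamma re/4$ satisfies

$$
g\ge Y\ge\Gamma re/8,\qquad \dot Y\ge c_1Y^2/e^2.
$$

It would blow up within time $e/2$. Hence $u$ reaches $r/4$ at some $s'\le\tau+2e$, and $h(s')=O(e)\le2r$.

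Let $s$ be the first time after $\tau$ with $q=\xi$. For small $e$, the lower bound on $q$ gives $|q|\le\xi$ on $[\tau,s]$. When $q\ge\xi$, we have $g\ge\xi/2\ge Le$, so (9) gives $\dot q\ge c_1\xi^2/(4e^2)$. Thus $q$ increases on $[s,s']$, and $s'-s=O(e^2)\le e$. ∎

**Proof of Lemma 4.4.** Shift time so that $s'=0$. As long as $0\le u\le r/2$, we have $r/4\le g\le2r$. Consequently $h\le2r$ and

$$
0<m(t)\le m(0)+2art,\qquad v(t)\ge\exp(-bt)\big(v(0)+br^2t/16\big).
$$

It follows that

$$
u(t)\le\exp(bt/2)\big(r/4+8a\sqrt{t/b}\big).
$$

Choose $t_0>0$ so that the right side is below $r/2$ on $[0,t_0]$. Then $q\ge r/2$ there, and

$$
m(t_0)\ge\underline m:=\tfrac r4(1-\exp(-at_0)).
$$

Put $h_0=\underline m/\Lambda$. At time $t_0$ we have $q>48r^2\ge16r\hbar$.

Afterwards, as long as $q\ge16r\hbar$ and $m\ge\underline m$, we have $h\ge h_0$. For small $e$ this gives $|I|\le8r\hbar$, and hence $8r\hbar\le g\le2r$. Since $m\le r\hbar$, it follows that $\dot m\ge7am$. So $m$ grows exponentially, while $h\le2r$ and $m\le3r^2$.

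This phase must end by the time $T_1=t_0+(7a)^{-1}\log(3r^2/\underline m)$. It can end only with $q=16r\hbar$. At that moment the cell is locked and $h\ge h_0$. ∎

### A.3 The circulating pulse

**Proof of Proposition 4.5.** Choose $T\ge T_1+2$ with

$$
32r^2\exp(-b(T-T_1-1)/4)\le\xi/2.
$$

Then take $e$ small, and finally take $N\ge5$ with $2r\exp(-b(N-2)T/4)\le e$.

Call a cell *quiet* when $|q|\le\xi$. Since all outputs are bounded by $2\Lambda$, we always have $|I_i|\le C_0e$. The hypothesis $|I_i(t)|\le8r\hbar_i(t)$ of Lemma 4.2 holds in each of two situations.

- **(Q)** Both neighbors were quiet at time $t-T$. Then $|I_i(t)|\le2\theta\xi+re=2re$.
- **(R)** We had $h_i\ge\min\{h_0,\xi\}$ at some time in $[t-4T,t]$. Then $h_i(t)\ge\min\{h_0,\xi\}\exp(-2bT)$, a bound independent of $e$.

We construct events $n=0,1,2,\dots$, where event $n$ belongs to cell $n$ modulo $N$. Set $s_0=-e$, $s_0'=0$ and $\tau_n=s_{n-1}+T$. Say that the *pattern holds up to $t$* if both of the following are true.

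- For each $n\ge1$ with $\tau_n\le t$, cell $n$ satisfies the hypotheses of Lemma 4.3 at $\tau_n$, and $s_n,s_n'$ are the resulting times.
- On $[-T,t]$, each cell is quiet outside the windows $(s_n,s_n+T)$ of its own events.

Within the pattern, $T\le s_{n+1}-s_n\le T+2e$, so the windows are disjoint. The pattern holds up to time $0$. Suppose it holds up to $t$. Since $T\ge2$, the delayed outputs entering (4) up to time $t+2$ are covered by this hypothesis. We use them to extend the pattern to $t+1$, reading each interval below as truncated at $t+2$.

*Before a cell's first event.* For $1\le i\le N-2$, situation (Q) holds until $\tau_i$. For cell $N-1$, situation (R) holds on $[0,4T]$, and (Q) holds afterwards until $\tau_{N-1}$. By Lemma 4.2, these cells stay locked with $h\le\xi$, so they are quiet. Each has $h\le2e$ at its trigger time. For cell $N-1$ this uses the choice of $N$.

*Between two events of a cell.* By Lemma 4.4, cell $n$ becomes locked with $h\ge h_0$ by time $s_n+1+T_1$. Situation (R) then holds until $s_n+4T$.

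The windows of events $n-1$ and $n+1$, delayed by $T$, both end before $s_n+4T$. The next event of a neighbor is $n+N-1$, and its delayed window starts at $\tau_{n+N}$. So (Q) holds on $[s_n+4T,\tau_{n+N}]$, and the cell remains locked until $\tau_{n+N}$. On $[s_n+T,\tau_{n+N}]$, Lemma 4.2 gives

$$
|q_n|\le16r\big(2e+2r\exp(-b(T-T_1-1)/4)\big)\le\xi.
$$

By the choice of $N$, it also gives $h_n(\tau_{n+N})\le2e$.

*At a trigger time $\tau_n\le t+1$.* We have shown that cell $n$ is locked with $h\le2e$. By Lemmas 4.3 and 4.4, together with the prescribed history when $n=1$,

$$
q_{n-1}\ge0\ \text{ on }[s_{n-1},s_{n-1}+2e],\qquad q_{n-1}\ge r/2\ \text{ on }[s_{n-1}+e,s_{n-1}+2e].
$$

The other neighbor is quiet on this interval. Thus $I_n\ge-2re$ on $[\tau_n,\tau_n+2e]$, and $I_n\ge\Gamma re/2-2re\ge\Gamma re/4$ on its second half. Lemma 4.3 applies and keeps the cell quiet until $s_n$.

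The pattern therefore holds for all time. At arbitrarily late times $q_0=3r/4$, and at other arbitrarily late times $|q_0|\le\xi\le r/16$. Since $|g_0-q_0|\le C_0e$, the claim follows. ∎

### A.4 The oscillators

Put $\gamma=(a+\lambda)/2$, $\delta=(a-\lambda)/2$ and

$$
\psi_\omega(t)=\cos\omega t+\delta\,\frac{\sin\omega t}{\omega}.
$$

We use the classical eigenfunction expansion of $-d^2/dt^2$ on the half-line with boundary condition $\psi'(0)=\delta\psi(0)$ [17, Chapter IV]. For $R\in L^2(0,\infty)$, it states that, in $L^2$,

$$
R=\frac2\pi\int_0^\infty\langle R,\psi_\omega\rangle\,\psi_\omega\,\frac{\omega^2\,d\omega}{\omega^2+\delta^2}
+2|\delta|\,\langle R,\exp(\delta\,\cdot)\rangle\exp(\delta\,\cdot),\tag{10}
$$

where the last term is present only if $\delta<0$.

**Proof of Lemma 4.6.**

*Step 1: smoothing the feedback.* By (7), signals with $\|g\|_\infty\le4\Lambda$ produce outputs $q$ with a common bound and a common Lipschitz constant. Let $S$ be the adjacency matrix of the ring, so $\|S\|\le2$. Let $\chi$ be a smooth even probability density supported in $[-1,1]$. Define

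$$
R_\nu(t)=\nu\exp(-\nu t)\,\mathrm{Id}+\theta\exp(\gamma T)\,\nu\chi(\nu(t-T))\,S,\qquad
\mathcal K_\nu(t)=\exp(-\gamma t)R_\nu(t).
$$

The two terms of $\mathcal K_\nu$ approximate point masses at $0$ and $T$. We can therefore fix $\nu\ge2|\delta|+1$ so large that, uniformly in $g$,

$$
\|(\mathcal K_\nu*q)(t)-\mathcal R[g](t)\|_\infty\le re/16\quad\text{for all large }t.
$$

Convolutions are taken over $[0,t]$.

*Step 2: positivity.* With $\hat\chi$ the Fourier transform of $\chi$, direct integration gives

$$
\langle R_\nu,\psi_\omega\rangle=\frac{\nu(\nu+\delta)}{\nu^2+\omega^2}\,\mathrm{Id}+\theta\exp(\gamma T)\,\hat\chi(\omega/\nu)\,\psi_\omega(T)\,S.
$$

The first coefficient is at least $\frac12(1+\omega^2/\nu^2)^{-1}$. Moreover,

$$
|\hat\chi(\omega/\nu)|\le C(1+\omega^2/\nu^2)^{-1},\qquad|\psi_\omega(T)|\le1+|\delta|T.
$$

The matrix is thus integrable in $\omega$. It is positive semidefinite once $\theta$ is below a threshold independent of $\nu$ and $N$. If $\delta<0$, the same holds for

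$$
\langle R_\nu,\exp(\delta\,\cdot)\rangle=\frac{\nu}{\nu+|\delta|}\,\mathrm{Id}+O(\theta).
$$

Since $T$ was chosen before $e$, and $\theta=\Gamma e$, these conditions hold for small $e$.

The map $\omega\mapsto E_\omega:=\exp(-\gamma\,\cdot)\psi_\omega$ is bounded and continuous into $L^1(0,\infty)$. Multiply (10) by $\exp(-\gamma t)$ and take Riemann sums. Split each matrix coefficient into rank-one terms, and add a small multiple of $\exp(-\lambda t)\mathrm{Id}$. This approximates $\mathcal K_\nu$ arbitrarily well in $L^1$ by a finite sum

$$
\mathcal K(t)=P\exp(-\lambda t)+\sum_jk_j\,p_jp_j^\top E_{\omega_j}(t),\qquad P\succ0,\quad k_j=\frac{e(\omega_j^2+\delta^2)}a>0.
$$

Fix such a sum with $\|(\mathcal K-\mathcal K_\nu)*q\|_\infty\le re/16$ for all outputs $q$.

*Step 3: the quadratic.* For a large integer $M$, set $\epsilon_1=1/M$ and

$$
f_0(y,z)=\frac12y^\top Py+\sum_j\sum_{l=1}^M\frac{k_j}2\Big(z_{jl}-\frac{p_j\cdot y}{\sqrt M}\Big)^2.
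$$

This form is positive definite. With $\zeta_{jl}=\sqrt M\,\partial f_0/\partial z_{jl}$,

$$
\nabla_yf_0=Py-\sum_jp_j\,\frac1M\sum_l\zeta_{jl}.\tag{11}
$$

By (5), each $\zeta=\zeta_{jl}$ has $\zeta(0)=O(M^{-1/2})$ and satisfies

$$
\dot\zeta+\lambda\zeta+\frac{k_j}e\mathcal A_a[\zeta]
=-k_j\,p_j\cdot(r-\mathcal U[g])+O\Big(\frac{1+\sup_{[0,t]}\zeta^2}{\sqrt M}\Big).\tag{12}
$$

Here we used $|\sqrt M\,\mathcal U[\zeta/\sqrt M]-\mathcal A_a[\zeta]/e|\le\sup\zeta^2/(e^2\sqrt M)$. The implied constants do not depend on $M$, $g$ or $t$.

In the variables $\zeta$ and $(1-\exp(-at))\mathcal A_a[\zeta]$, the left side of (12) defines a planar linear system. Its matrix converges exponentially to a Hurwitz matrix with characteristic polynomial

$$
(X+a)(X+\lambda)+ak_j/e=(X+\gamma)^2+\omega_j^2.
$$

The limiting system has transfer function $(X+a)/((X+\gamma)^2+\omega_j^2)$, and so has impulse response $E_{\omega_j}$.

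Gronwall's inequality on $[0,1]$, and exponential stability afterwards, bound $\sup|\zeta|$ by a constant times the sum of $|\zeta(0)|$ and the supremum of the right side of (12) in absolute value. By (U1) and a continuity argument, $\zeta$ is bounded uniformly for large $M$. The remainder in (12) is then $O(M^{-1/2})$.

Comparing with the limiting system and using (U3), we obtain

$$
\begin{aligned}
\zeta_{jl}&=-k_jE_{\omega_j}*(p_j\cdot q)+O(M^{-1/2})+o(1),\\
y&=\exp(-\lambda\,\cdot)*q+O(M^{-1})+o(1),
\end{aligned}
$$

where $o(1)\to0$ as $t\to\infty$, uniformly in $g$ and in the errors. By (11), $\nabla_yf_0=\mathcal K*q+O(M^{-1/2})+o(1)$. Choose $M$, and then $t_1$, large enough. ∎

### A.5 Launching the pulse

Put $c_0=r/\lambda$. For $\kappa\ge0$, let $X_\kappa$ solve

$$
\dot X=-\lambda X-\mathcal U[\kappa\exp(-\lambda\,\cdot)],\qquad X(0)=c_0.
$$

Let $\mathcal C$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity, with the uniform norm.

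**Lemma A.1.** *The functions $X_\kappa$, $\kappa\ge0$, span a dense subspace of $\mathcal C$.*

**Proof.** We have $\mathcal U[\kappa\exp(-\lambda\,\cdot)]=\kappa A/(\kappa B+e)$, where

$$
A=\mathcal A_a[\exp(-\lambda\,\cdot)],\qquad B=\sqrt{\mathcal A_b[\exp(-2\lambda\,\cdot)]}.
$$

Both $A$ and $B$ decrease strictly from $1$ to $0$. Suppose a finite signed measure $\mu$ annihilates all these updates. Expanding in small $\kappa$ gives $\int AB^k\,d\mu=0$ for every $k\ge0$. Since $B$ is injective and $A>0$, the Weierstrass theorem gives $\mu=0$. By Hahn–Banach, the updates span a dense subspace of $\mathcal C$.

A compactly supported $C^1$ function $\Psi$ satisfies

$$
\Psi=\Psi(0)\exp(-\lambda\,\cdot)+\exp(-\lambda\,\cdot)*(\dot\Psi+\lambda\Psi).
$$

The first term is a multiple of $X_0$. The second is a uniform limit of combinations of the functions $X_0-X_\kappa$. ∎

**Proof of Proposition 4.7.**

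*Step 1: a forcing that starts the pulse.* The delay equation $g=\mathcal R[g]$ has a global continuous solution $\bar g$, by the method of steps. Indeed, on each step it is a locally Lipschitz ODE for the moments, with $g$ bounded and $v>0$. For small $e$, every signal satisfies

$$
\|\mathcal R[g]\|_\infty+re\le3\Lambda.\tag{13}
$$

Let $(\bar y,\bar z)$ solve (5) exactly with $g=\bar g$. This solution exists by (U2) and Picard iteration. On $[0,t_1]$, set

$$
\Psi=\bar g-\nabla_yf_0(\bar y,\bar z).
$$

Lemma 4.6 gives $\|\Psi(t_1)\|_\infty\le re/4$. Extend $\Psi$ continuously, with compact support, so that $\|\Psi\|_\infty\le re/4$ after $t_1$.

Now let $(y,z)$ satisfy (5) up to errors $\epsilon_2\le\epsilon_1$, with

$$
g=\nabla_yf_0(y,z)+\widetilde\Psi,\qquad\sup_t\|\widetilde\Psi-\Psi\|_\infty\le\epsilon_2,\tag{14}
$$

where $\widetilde\Psi$ is continuous. We claim that, if $\epsilon_2$ is small, then $\|g-\mathcal R[g]\|_\infty\le re$ for all time.

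On $[0,t_1]$, (U2) and Gronwall's inequality give $g-\bar g=O(\epsilon_2)$. Since $\mathcal R$ is Lipschitz in the uniform norm, the claim holds there. After $t_1$, as long as $\|g\|_\infty\le4\Lambda$, Lemma 4.6 gives

$$
\|g-\mathcal R[g]\|_\infty\le re/4+re/4+\epsilon_2\le re.
$$

By (13), this implies $\|g\|_\infty\le3\Lambda$. The bound $4\Lambda$ is therefore never reached, which proves the claim. Fix such an $\epsilon_2$.

*Step 2: generating the forcing.* By Lemma A.1, there are finitely many $\kappa_j\ge0$ and $\alpha_j\in\mathbb R^N$ with

$$
\sup_t\Big\|\sum_j\alpha_jX_{\kappa_j}-\Psi\Big\|_\infty\le\epsilon_2/2.
$$

For a large integer $K$, add $K$ coordinates $x'_{jl}$ for each $j$, with mean $\bar x'_j$. Add also $K^2$ coordinates $x''_l$, with mean $\bar x''$. Write $x=x^\circ+(y,z,x',x'')$, where $x^\circ$ equals $-r/\lambda$ on the $y$-coordinates and zero elsewhere. Define

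$$
f=f_0(y,z)+\sum_j\Big(\alpha_j\cdot y+\frac{K\kappa_j}{c_0}\bar x''\Big)\bar x'_j+\frac{K^{-1/4}}2\big(\|x'\|^2+\|x''\|^2\big).
$$

Since $|\bar x_j'|\le\|x'\|/\sqrt K$ and $|\bar x''|\le\|x''\|/K$, the middle quadratic form has norm $O(K^{-1/2})$. For large $K$, the Hessian $H$ of $f$ is therefore positive definite, and the minimizer is $x^\circ$.

Let $\bar x_0$ have $y=z=0$ and all new coordinates equal to $c_0$. Consider an $\epsilon$-trajectory starting within $\epsilon$ of $\bar x_0$. By (U1), its coordinates are bounded independently of $K$ and $t$. Hence

$$
\frac{\partial f}{\partial x''_l}=O(K^{-1/4}),\qquad
\frac{\partial f}{\partial x'_{jl}}=\frac{\kappa_j}{c_0}\bar x''+O(K^{-1/4}).
$$

Apply (U2) first to $x''$ and then to $x'$. Uniformly for $t\ge0$,

$$
x''_l=c_0\exp(-\lambda t)+O(K^{-1/4}+\epsilon),\qquad x'_{jl}=X_{\kappa_j}+O(K^{-1/4}+\epsilon).
$$

For large $K$ and small $\epsilon\le\epsilon_2$, the signal

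$$
g=\nabla_yf=\nabla_yf_0+\sum_j\alpha_j\bar x'_j
$$

thus satisfies (14), and (5) holds up to errors $\epsilon_2$. By Step 1 and Proposition 4.5, one coordinate of $\nabla f(x(t))$ has asymptotic oscillation at least $r/2$. The conclusion follows with $c=r/(4\|H\|)$. ∎

### A.6 The discrete algorithm and the ODE

**Proof of Theorem 4.1.** Take $f,\bar x_0,\epsilon,c$ from Proposition 4.7, decreasing $\epsilon$ so that $\lambda\epsilon<r$.

*Part 1.* The function $F$ is strictly convex and tends to infinity at the boundary of its domain. It has exactly one stationary point, and Theorem 3.1(4) applies there.

*Part 2.* Let $\mathcal X=\{\|x-\bar x_0\|_\infty<\epsilon\}$. Let $x(t)$ interpolate the iterates linearly at the times $k\eta$, and put $g=\nabla f(x)$. Let $g^\eta$ equal $g_k$ on $((k-1)\eta,k\eta]$.

The bias-corrected moments in (1) are exactly $\mathcal A_{a_\eta}[g^\eta](k\eta)$ and $\mathcal A_{b_\eta}[(g^\eta)^2](k\eta)$, where

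$$
a_\eta=-\eta^{-1}\log\beta_1=a+O(\eta),\qquad b_\eta=-\eta^{-1}\log\beta_2=b+O(\eta).
$$

Since $a_\eta\ge b_\eta$, the proof of (U1) bounds the normalized updates by $2\Lambda$ for small $\eta$. Hence $x$, $g$ and $g^2$ are bounded and Lipschitz, with constants independent of $\eta$ and of $x_0\in\mathcal X$.

For a bounded Lipschitz signal $\varphi$ and a rate $\alpha>0$, differentiating the average gives

$$
|\partial_\alpha\mathcal A_\alpha[\varphi]|\le\frac2\alpha\sup|\varphi|,\qquad
|\partial_t\mathcal A_\alpha[\varphi]|\le2\operatorname{Lip}(\varphi).
$$

Both estimates use that the mean of $t-s$ under the averaging density is at most $\min\{t,1/\alpha\}$.

Throughout step $k$, the corrected moments therefore differ from $\mathcal A_a[g](t)$ and $\mathcal A_b[g^2](t)$ by $O(\eta)$, uniformly in $k$. So $x(t)$ is an $O(\sqrt\eta)$-trajectory on $[0,\infty)$, and Proposition 4.7 applies for small $\eta$. Its conclusion passes from the interpolant to the iterates by convexity of the norm.

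*Part 3.* Let $\bar x$ be the $0$-trajectory from $\bar x_0$, which exists by (U2). Fix a large time $\tau$. Let $(\tilde x,\tilde m,\tilde v)$, with $\tilde v>0$, be any state within a small distance $\kappa$ of

$$
\big(\bar x,\ \mathcal A_a[\nabla f(\bar x)],\ \mathcal A_b[\nabla f(\bar x)^2]\big)(\tau).
$$

For $t\le\tau$, set $x(t)=\bar x(t)+(t-\tau+1)_+(\tilde x-\bar x(\tau))$. For $t\ge\tau$, continue with the solution of (3) from $(\tilde x,\tilde m,\tilde v)$.

By (6), this solution satisfies $m^2\le\Lambda^2v+O(\kappa)$. For small $\kappa$ its normalized updates are bounded by $\Lambda$, so it is bounded independently of $\tau$. For all $t\ge\tau$, its moments differ from $\mathcal A_a[\nabla f(x)]$ and $\mathcal A_b[\nabla f(x)^2]$ by $O(\kappa+\exp(-b\tau))$.

Together with (U2) on $[0,\tau]$, this shows that $x$ is an $\epsilon$-trajectory when $\tau$ is large and $\kappa$ is small. Proposition 4.7 then gives non-convergence from a nonempty open set of states. ∎
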